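# On the complexity of finding a single nontrivial facet of the precedence constrained knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nontrivial facet of the ordinary knapsack polytope can be computed in polynomial time. We ask whether this remains true under precedence constraints, if the algorithm may return any facet other than a bound or a precedence inequality, obtained by any method. We show that it does not, unless SAT has randomized algorithms with running time $2^{n^\varepsilon}$ for every $\varepsilon>0$. This holds already for precedence graphs with two levels and for two distinct, polynomially bounded weights. If the densest subgraph on half of the vertices of a graph is NP-hard to approximate within some constant, as a recent preprint reports, then the problem is strongly NP-hard. Under the same condition, and unless NP = coNP, every class of valid inequalities with short certificates misses all nontrivial facets of some instance. The proofs rest on a coefficient bound for two-level instances whose knapsack constraint is equivalent to one K-cover inequality. If all weights are equal, a nontrivial facet can be found in polynomial time for every precedence graph.

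## 1. Introduction

In the precedence constrained knapsack problem (PCKP) we are given items $V=\{1,\dots,n\}$ with positive integer weights $a_i$, a capacity $b$, and a directed graph $D=(V,A)$. A linear function is to be maximized over the set $X$ of solutions to

$$\sum_{i\in V}a_ix_i\le b, \tag{1}$$

$$x_i\ge x_j\qquad (i,j)\in A, \tag{2}$$

$$x\in\{0,1\}^V. \tag{3}$$

We call the inequalities (2) and the bounds $0\le x_i\le 1$ *trivial*. A facet of $\mathrm{conv}(X)$ is *nontrivial* if it is not defined by one of them. This paper asks whether a polynomial algorithm can always produce at least one nontrivial facet.

Without precedence constraints the answer is yes, since a minimal cover can be lifted to a facet in polynomial time (Zemel [18]). For PCKP, Boyd [3] studies K-covers and (1,k)-configurations, and Park and Park [16] study induced covers. Van de Leensel, van Hoesel and van de Klundert [14] show that every minimal induced cover can be lifted to a facet. They compute the coefficients of the predecessors of the cover in polynomial time, and all coefficients when the precedence graph is a tree. They also prove that, for a prescribed cover and lifting order, the remaining coefficients are strongly NP-hard to compute. Boland et al. [2] obtain further facets from cliques of conflicting items, and Espinoza, Goycoolea and Moreno [8] consider separation.

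The hardness result in [14] concerns one specified facet. The same is true of the results of Chen and Dai [6] on sequential lifting and of Chen and Zhu [5] on facet recognition. Both of these hold for the ordinary knapsack polytope, where other facets are easy to find. Karp and Papadimitriou [12] show that, unless NP = coNP, a class of valid inequalities with short certificates misses *some* facet of an NP-hard problem. None of these results excludes a class of inequalities, perhaps unrelated to covers, that supplies an easily computed nontrivial facet for every instance of PCKP.

We show that no such class exists, unless SAT has randomized subexponential algorithms. The difficulty is that the algorithm chooses the facet, so the reduction has to control all facets of a polytope for which no description is available. In Section 3 we obtain this control for two-level instances governed by a single K-cover. In Section 4 we construct instances in which every nontrivial facet reveals the answer to a gap problem on hypergraphs. The reduction is deterministic and polynomial. With a theorem of Khot [13] it gives the main result. With the hardness of densest subgraph reported in the preprint [7], it gives strong NP-hardness and replaces "some facet" by "all nontrivial facets" in the Karp–Papadimitriou statement for PCKP. Our instances have two distinct weights. Section 5 gives a polynomial algorithm for a single weight and treats instances with a small cover. Section 6 contains concluding remarks.

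## 2. Notation

We largely follow [14]. If $(i,j)\in A$, then $i$ is a *predecessor* of $j$ and $j$ is a *successor* of $i$. For $W\subseteq V$, let $T(W)$ consist of $W$ and all predecessors of its items, and let $P(W)=T(W)\setminus W$. We write $T(i)$ and $P(i)$ for singletons. The set $W$ is *closed* if $T(W)=W$. We identify sets with their characteristic vectors, and write $a(W)=\sum_{i\in W}a_i$, and similarly for other vectors.

**Assumption 1.** *The graph $D$ is acyclic and transitive.*

**Assumption 2.** *We have $a(T(i))\le b$ for all $i\in V$, and $a(V)>b$.*

The vectors $\emptyset$ and $T(i)$, $i\in V$, show that $\mathrm{conv}(X)$ has full dimension. The all-ones vector is infeasible but satisfies every trivial inequality, so a nontrivial facet exists.

A set $C$ of at least $K$ pairwise incomparable items is a *K-cover* if every $S\subseteq C$ with $|S|=K$ satisfies $a(T(S))>b$ and $a(T(S)\setminus\{i\})\le b$ for all $i\in S$. If $|C|=K$, it is a *minimal induced cover* (MIC).

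Our lower bounds use only the following property of nontrivial facets.

**Definition 1.** A valid inequality with a nonzero coefficient vector is *maximal* if, for each trivial inequality, some $x\in X$ satisfies the given inequality at equality and the trivial inequality strictly.

Thus a maximal inequality cannot be strengthened by adding to its left-hand side a positive multiple of the slack of a trivial inequality. By full dimensionality, every inequality defining a nontrivial facet is maximal.

## 3. Instances defined by a K-cover

An instance has *two levels* if $V$ is partitioned into sets $L$ and $C$ such that all arcs go from $L$ to $C$. Every linear inequality can then be written in the form

$$\sum_{i\in C}\alpha_ix_i+\sum_{j\in L}\alpha_j(1-x_j)\le\alpha_0. \tag{4}$$

In this section we consider two-level instances in which only the number of items from $C$ is restricted. We show that each solution $T(i)$, $i\in C$, uses a definite fraction of the right-hand side of every maximal inequality (4).

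### 3.1. Tight sets

**Definition 2.** Let $1\le k<|C|$. A two-level instance is *$k$-uniform* if $X$ is the set of solutions to (2), (3) and $\sum_{i\in C}x_i\le k$.

In a $k$-uniform instance, $C$ is a $(k+1)$-cover.

**Definition 3.** A sequence $S_1,\dots,S_m$ of subsets of $C$ is *increasing* if each $P(S_j)$ contains an item that lies in no $P(S_i)$ with $i<j$. The *height* of the instance is the maximum length of an increasing sequence.

For the rest of Subsections 3.1 and 3.2, fix a $k$-uniform instance of height at most $h$, where $h\ge1$, and a maximal inequality (4).

**Lemma 1.** *All coefficients in (4) are nonnegative, $\alpha(L)\le\alpha_0$, and $\alpha_0>0$.*

*Proof.* For $i\in C$, some feasible $x$ with $x_i=1$ satisfies (4) at equality. Changing $x_i$ to zero preserves feasibility, so $\alpha_i\ge0$. For $j\in L$, some feasible $x$ with $x_j=0$ satisfies (4) at equality. By uniformity, changing $x_j$ to one preserves feasibility, so $\alpha_j\ge0$. The solutions $\emptyset$ and $L\cup\{i\}$ give $\alpha(L)\le\alpha_0$ and $\alpha_i\le\alpha_0$ for $i\in C$. Since some coefficient is nonzero, $\alpha_0>0$. □

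For $S\subseteq C$, the left-hand side of (4) at $T(S)$ is

$$\varphi(S)=\alpha(S)+\alpha(L\setminus P(S)).$$

Hence $\varphi(S)\le\alpha_0$ whenever $|S|\le k$. We call $S$ *tight* if $|S|\le k$ and $\varphi(S)=\alpha_0$.

Suppose that $x\in X$ satisfies (4) at equality, and let $S=\{i\in C\mid x_i=1\}$. By Lemma 1, $S$ is tight, and every $j\in L$ with $x_j=1$ and $\alpha_j>0$ belongs to $P(S)$. Say that $S$ *separates* the arc $(p,q)$ if $p\in P(S)$ and $q\notin S$. Maximality therefore has the following two consequences.

- (M1) Each item of $C$ belongs to some tight set and is missing from some tight set.
- (M2) Each arc $(p,q)$ with $\alpha_p>0$ is separated by some tight set.

Let $\lambda$ be the $k$-th largest of the numbers $\alpha_i$, $i\in C$, counted with multiplicity. Define

$$B=\{i\in C\mid\alpha_i>\lambda\},\qquad A^+=\{(p,q)\in A\mid q\in B,\ \alpha_p>0\}.$$

Note that $|B|\le k-1$.

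**Lemma 2.** *If $S$ is tight and $q\in B\setminus S$, then there is an item $p\in P(q)\setminus P(S)$ with $\alpha_p>0$. In particular, every item of $B$ is the head of an arc in $A^+$.*

*Proof.* Suppose there is no such $p$. If $|S|<k$, then $\varphi(S\cup\{q\})=\alpha_0+\alpha_q>\alpha_0$. If $|S|=k$, then $S$ contains an item $i\notin B$, and replacing $i$ by $q$ increases $\varphi$ by at least $\alpha_q-\alpha_i>0$. Both cases contradict validity. The last statement follows from (M1). □

### 3.2. A bound on the coefficients

The main step is to show that few tight sets suffice in (M2), however many arcs $A^+$ contains.

**Lemma 3.** *There is a family of at most $h(2h-1)$ tight sets such that every arc of $A^+$ is separated by one of them.*

*Proof.* Assume $A^+\neq\emptyset$. We build a binary tree whose nodes are nonempty subsets of $A^+$, with root $A^+$. At a node $E$, choose an arc $(p_E,q_E)\in E$ and a tight set $S_E$ that separates it. The left and right children of $E$ are

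$$\{(p,q)\in E\mid q\in S_E\}\qquad\text{and}\qquad\{(p,q)\in E\mid p\notin P(S_E)\},$$

respectively, where empty children are omitted. Neither child contains $(p_E,q_E)$, so the tree is finite. An arc of $E$ that belongs to neither child is separated by $S_E$. Hence the sets $S_E$ together separate all of $A^+$, and it remains to count the nodes.

Fix a path from the root to a leaf. Let $E_1,\dots,E_{u-1}$ be the nodes at which it turns right, in order from the root, and let $E_u$ be the leaf. For $i<j$ we have $p_{E_j}\in P(S_{E_j})\setminus P(S_{E_i})$. So $S_{E_1},\dots,S_{E_u}$ is increasing, and $u\le h$.

Next let $E_1,\dots,E_{v-1}$ be the nodes at which the path turns left, and let $E_v$ be the leaf. For $i<j$ we have $q_{E_j}\in S_{E_i}$, and thus $P(q_{E_j})\subseteq P(S_{E_i})$. By Lemma 2, $P(q_{E_i})\not\subseteq P(S_{E_i})$. So the reversed sequence $\{q_{E_v}\},\dots,\{q_{E_1}\}$ is increasing, and $v\le h$. The path therefore has $u+v-1\le2h-1$ nodes.

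Finally, let $F_1,\dots,F_w$ be the leaves from left to right. Let $i<j$, and let $E$ be the last common ancestor of $F_i$ and $F_j$. Then $q_{F_i}\in S_E$ and $p_{F_j}\notin P(S_E)$, which gives $p_{F_j}\in P(q_{F_j})\setminus P(q_{F_i})$. So $\{q_{F_1}\},\dots,\{q_{F_w}\}$ is increasing, and $w\le h$. The tree thus has at most $h(2h-1)$ nodes. □

**Lemma 4.** $\alpha(B)\le h(2h-1)k\lambda$.

*Proof.* Assume $B\ne\emptyset$, so that $A^+\neq\emptyset$. Let $S_1,\dots,S_m$ be the family of Lemma 3. For $q\in B$ and $p\in L$, put

$$y_q=\frac{|\{i\mid q\in S_i\}|+1}{m},\qquad y_p=\frac{|\{i\mid p\in P(S_i)\}|}{m}.$$

Every arc $(p,q)\in A^+$ is separated at least once, so $y_q\le y_p$. By Lemma 2, this also shows that all entries of $y$ lie in $[0,1]$.

For $0<\theta\le1$, let $B_\theta=\{q\in B\mid y_q\ge\theta\}$. This set has fewer than $k$ items, and it has no predecessor $p$ with $\alpha_p>0$ and $y_p<\theta$. Hence

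$$\alpha_0\ge\varphi(B_\theta)\ge\sum_{q\in B:\,y_q\ge\theta}\alpha_q+\sum_{p\in L:\,y_p<\theta}\alpha_p.$$

Integration over $\theta$ gives

$$\alpha_0\ge\sum_{q\in B}\alpha_qy_q+\sum_{p\in L}\alpha_p(1-y_p)=\frac{\alpha(B)}m+\frac1m\sum_{i=1}^m\bigl(\varphi(S_i)-\alpha(S_i\setminus B)\bigr).$$

Since $\varphi(S_i)=\alpha_0$ and $\alpha(S_i\setminus B)\le k\lambda$, we obtain $\alpha(B)\le mk\lambda$. □

**Theorem 1.** *In a $k$-uniform instance of height at most $h$, where $h\geq 1$, every maximal inequality (4) satisfies*

$$\alpha_i+\alpha(L\setminus P(i))\ \ge\ \frac{\alpha_0}{2h^2k}\qquad\text{for all } i\in C. \tag{5}$$

*In particular, this holds for every nontrivial facet.*

*Proof.* Let $\sigma$ be the sum of the $k-1$ largest coefficients on $C$. Validity at the $k$ items with largest coefficients gives $\lambda\le\alpha_0-\sigma$. By Lemma 4,

$$\sigma\le\alpha(B)+(k-1)\lambda\le(2h^2k-1)\lambda\le(2h^2k-1)(\alpha_0-\sigma).$$

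Adding $\alpha_0-\sigma$ to both sides yields $\alpha_0\le2h^2k(\alpha_0-\sigma)$. By (M1), item $i$ lies in a tight set $S$, and so

$$\alpha_0=\varphi(S)\le\alpha_i+\sigma+\alpha(L\setminus P(i)).$$

The last two inequalities imply (5). □

### 3.3. An example

The height cannot be dropped from (5). Let $h\ge2$, $L=\{p_1,\dots,p_h\}$ and $C=\{q,q',v_1,\dots,v_h\}$, where $p_i$ has successors $v_i$, $q$ and $q'$. Give the items of $L$ weight $1$ and those of $C$ weight $h+1$, and let $b=3h+2$. This instance is 2-uniform and has height $h$. Consider

$$(h-1)x_q+x_{q'}+\sum_{i=1}^hx_{v_i}+\sum_{i=1}^h(1-x_{p_i})\le h. \tag{6}$$

If $q$ or $q'$ is chosen, the last sum vanishes and (6) follows from uniformity. Otherwise it follows from (2). Equality holds at the $2h+2$ affinely independent solutions $\emptyset$, $\{p_i,v_i\}$, $L\cup\{q,v_i\}$ and $L\cup\{q,q'\}$, so (6) defines a facet. For the item $q'$, the left-hand side of (5) equals $\alpha_0/h$.

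## 4. The complexity of finding a facet

Theorem 1 says that the coefficient of an item in $C$ can be small only if its non-predecessors in $L$ compensate for it. The total available for this purpose is $\alpha(L)\le\alpha_0$. In Subsection 4.1 we take many copies of a graph, so that some copy receives almost no compensation. Subsection 4.2 creates the gap that this construction needs, and Subsection 4.3 combines the two.

### 4.1. Facets and bicliques

Let $G$ be a bipartite graph with nonempty sides $Y$ and $Z$. An *$(r,s)$-biclique* consists of $r$ vertices of $Y$ and $s$ vertices of $Z$ with all edges between them present. A *ladder* of length $m$ consists of $y_1,\dots,y_m\in Y$ and $z_1,\dots,z_m\in Z$ such that $y_i$ is not adjacent to $z_i$, but is adjacent to $z_j$ for all $j>i$. This is the semi-ladder of Fabiański et al. [9].

Given positive integers $k$, $M$ and $h\ge2$, put $t=4h^2k$. Let $tG$ be the disjoint union of $t$ copies of $G$, with sides $Y_s$ and $Z_s$ for $s=1,\dots,t$. We define a two-level instance $I(G,k,M,h)$ as follows:

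- $C=Y_1\cup\dots\cup Y_t$ and $L=Z_1\cup\dots\cup Z_t$;
- $z\in L$ is a predecessor of $y\in C$ if and only if they are *not* adjacent in $tG$;
- the items of $L$ have weight $1$, the items of $C$ have weight $M$, and $b=|L|+kM$.

Assumptions 1 and 2 hold, because $1\le k<t\le|C|$.

**Definition 4.** An inequality (4) for $I(G,k,M,h)$ is *spread* if $\alpha_0>0$, if $\alpha_j\ge0$ for all $j\in L$, and if there is an index $s$ such that $\alpha_i\ge\alpha_0/t$ for all $i\in Y_s$.

This property can be tested in polynomial time by inspecting the coefficients.

**Proposition 1.**

*a) If $G$ has a $(t+1,tM)$-biclique, then no valid inequality is spread.*

*b) If $G$ has no $(k+1,M)$-biclique and no ladder longer than $h-2$, then every maximal inequality is spread.*

*Proof.* a) Let (4) be spread with index $s$, and let $(Y',Z')$ be the biclique in copy $s$. The set $Y'\cup(L\setminus Z')$ is closed and has weight $|L|+M\le b$. At this solution the left-hand side of (4) is at least $(t+1)\alpha_0/t>\alpha_0$.

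b) We first show that the instance is $k$-uniform. Every closed set with at most $k$ items of $C$ is feasible. A feasible set with at least $k+1$ items of $C$ omits at least $M$ items of $L$. In $tG$, each omitted item of $L$ is adjacent to each chosen item of $C$. All these items therefore lie in one copy, which then contains a $(k+1,M)$-biclique, a contradiction.

Next we bound the height. Let $S_1,\dots,S_m$ be increasing, with $m\geq3$. Choose $z_j\in P(S_j)$ outside all earlier sets $P(S_i)$, and a successor $y_j\in S_j$ of $z_j$. These vertices form a ladder in $tG$. The vertices $y_1,\dots,y_{m-1}$ are adjacent to $z_m$, and $z_2,\dots,z_m$ are adjacent to $y_1$. Hence the pairs $(y_i,z_i)$ with $2\le i\le m-1$ form a ladder in a single copy, and $m\le h$.

Now let (4) be maximal. Lemma 1 gives the sign conditions, as well as an index $s$ with $\alpha(Z_s)\le\alpha_0/t$. For $i\in Y_s$ we have $L\setminus P(i)\subseteq Z_s$. Theorem 1 gives

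$$\alpha_i\ge\frac{2\alpha_0}{t}-\alpha(Z_s)\ge\frac{\alpha_0}{t}.$$

□

### 4.2. Amplifying a gap

The next lemma is a version of the derandomized graph product of Alon, Feige, Wigderson and Zuckerman [1]. Products are applied to bicliques by Feige [10] and Khot [13]. We include a proof of the form that we need. The *density* of $W'\subseteq W$ is $|W'|/|W|$. Families of sets may have repeated members, which are counted separately.

**Lemma 5.** *Fix a rational $\eta\in(0,1/2)$. Given a nonempty finite set $W$, a rational $c\in[2\eta,1]$ and an integer $g\ge2$ in unary, one can compute in polynomial time a family $\mathcal F$ of subsets of $W$ and a positive integer $r$ such that*

- *every subset of density at most $c-\eta$ contains fewer than $r$ members of $\mathcal F$;*
- *every subset of density at least $c$ contains at least $gr$ members of $\mathcal F$.*

*Proof.* The Margulis–Gabber–Galil graph on $W\times W$ is an explicit 8-regular multigraph with second eigenvalue at most $5\sqrt2<8$ (see [11, Section 8]). Add 8 to each diagonal entry of its adjacency matrix, and take a sufficiently large power, depending only on $\eta$. This gives a regular multigraph of constant degree $\Delta\ge1/\eta$ with transition matrix $J+\Pi$, where $J$ is the projection onto the constant vectors and $\Pi$ is positive semidefinite with norm at most $\eta/2$.

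Let $\ell$ be the least integer with $(1+\eta/2)^\ell\ge g/\eta$. The number of walks with $\ell$ steps is $\omega=|W|^2\Delta^\ell$, which is polynomially bounded. For each walk, put the set of first coordinates of its vertices into $\mathcal F$.

Let $W'$ have density $\mu>0$. Let $H$ be the principal submatrix of $J+\Pi$ on $W'\times W$, and let $u$ be the constant positive unit vector on this set. Then $W'$ contains exactly $\omega\mu\,u^TH^\ell u$ members of $\mathcal F$. The matrix $H$ is positive semidefinite, has norm at most $\mu+\eta/2$, and satisfies $u^THu\ge\mu$. By Jensen's inequality, $u^TH^\ell u\ge\mu^\ell$. The number of members contained in $W'$ thus lies between $\omega\mu^{\ell+1}$ and $\omega(\mu+\eta/2)^\ell$.

Put $r_0=\omega(c-\eta/2)^\ell$ and $r=\lfloor r_0\rfloor+1$. The first assertion follows. Since $\Delta\eta\ge1$, we have $r_0\ge1$ and $r\le2r_0$. The second assertion follows from

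$$\omega c^{\ell+1}\ge2\eta(1+\eta/2)^\ell r_0\ge2gr_0\ge gr.$$

□

### 4.3. The reduction

For a fixed integer $d\ge2$ and a fixed rational $\delta\in(0,1]$, consider the following promise problem.

**Dense-Half$(d,\delta)$**

INSTANCE: A nonempty set $U$ of even size, a family $\mathcal E$ of $m\ge1$ subsets of $U$ (edges) of size at most $d$, and a rational $c\in[\delta,1]$.

YES: Some set of $|U|/2$ vertices contains at least $cm$ edges.

NO: Every set of $|U|/2$ vertices contains at most $(c-\delta)m$ edges.

**Theorem 2.** *For fixed $d$ and $\delta$, there is a deterministic polynomial transformation from Dense-Half$(d,\delta)$ to instances $I(G,k,M,h)$, with $M$ polynomially bounded, such that*

- *for a YES instance, no valid inequality is spread;*
- *for a NO instance, every maximal inequality is spread.*

*Hence any one nontrivial facet determines the answer.*

*Proof.* Put $\eta=\delta/(4d)$ and $h=|U|+2$. Apply Lemma 5 to the ground set $\mathcal E$, with threshold $c$ and $g=4h^2+1$. Call the resulting family $Y$ and the resulting integer $k$, and put $t=4h^2k$. Then apply Lemma 5 to the ground set $U$, with threshold $1/2$ and $g=t$. Call the resulting family $Z$ and the resulting integer $M$. Both families have polynomial size, and $k\le|Y|$ and $M\le|Z|$.

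Let $y\in Y$ and $z\in Z$ be adjacent in $G$ if no edge belonging to $y$ contains a vertex of $z$. The instance $I(G,k,M,h)$ can be constructed in polynomial time.

For a YES instance, let $W$ be a set of $|U|/2$ vertices containing at least $cm$ edges. At least $(4h^2+1)k\ge t+1$ members of $Y$ consist only of such edges, and at least $tM$ members of $Z$ lie in $U\setminus W$. These members form a biclique, so Proposition 1a applies.

For a NO instance, we verify the conditions of Proposition 1b. Given a ladder in $G$, choose for each $i$ a vertex $u_i\in z_i$ that lies in an edge of $y_i$. For $j>i$, the vertex $u_j$ lies in no edge of $y_i$. The vertices $u_i$ are therefore distinct, and the ladder has length at most $|U|=h-2$.

Suppose that $G$ has a $(k+1,M)$-biclique. Let $\mathcal E'\subseteq\mathcal E$ and $U'\subseteq U$ be the unions of the members on its two sides. By Lemma 5,

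$$|\mathcal E'|>(c-\eta)m,\qquad |U'|>(1/2-\eta)|U|.$$

The set $W=U\setminus U'$ contains every edge of $\mathcal E'$ and has fewer than $(1/2+\eta)|U|$ vertices. If $|W|\le|U|/2$, enlarge it to size $|U|/2$. Otherwise take a random subset of $W$ of that size. It misses a given vertex of $W$ with probability less than $2\eta$, and so loses a given edge with probability at most $2d\eta$. In either case, some set of $|U|/2$ vertices contains more than $(c-\eta-2d\eta)m\ge(c-\delta)m$ edges, a contradiction. □

We use two sources of hardness for Dense-Half. The first is Khot's quasi-random PCP [13], with the proof positions as vertices and the query sets as edges. For a satisfiable formula, some half of the vertices contains at least a fraction $(1-O(1/d))2^{1-d}$ of the edges. For an unsatisfiable formula, every half contains at most a fraction $2^{-d}+2^{-20d}$. We need only the following consequence.

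**Proposition 2** (Khot [13]). *For every $\varepsilon>0$ there are $d$, $\delta$ and a bounded-error randomized reduction from SAT to Dense-Half$(d,\delta)$ that takes time $2^{O(\nu^\varepsilon)}$ on formulas of size $\nu$.*

The second source is the following statement.

**(H)** *For some $\gamma>0$ it is NP-hard, given a graph of even order and a number $\tau$, to distinguish whether the maximum number of edges induced by half of the vertices is at least $\tau$ or at most $(1-\gamma)\tau$.*

Constant-factor hardness of this problem is reported in the recent preprint [7]. We have not verified its proof, and we state (H) as an explicit hypothesis wherever it is used.

**Theorem 3.** *Consider two-level instances of PCKP with two distinct weights, given in unary.*

*a) If a polynomial algorithm finds a nontrivial facet, or just a maximal valid inequality, for every such instance, then for every $\varepsilon>0$, SAT has a bounded-error randomized algorithm with running time $O(2^{\nu^\varepsilon})$.*

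*b) If (H) holds, then finding a nontrivial facet, or just a maximal valid inequality, is strongly NP-hard.*

*c) Suppose that (H) holds and NP $\ne$ coNP. Let $\mathcal C\in$ NP be a set of pairs, each consisting of an instance and a valid inequality with relatively prime integer coefficients. Then there is an instance for which no inequality in $\mathcal C$ defines a nontrivial facet.*

*Proof.* a) Apply the algorithm to the instance of Theorem 2, and answer NO if its output is spread and YES otherwise. This solves Dense-Half$(d,\delta)$ in polynomial time for all fixed $d$ and $\delta$. Now use Proposition 2 with $\varepsilon/2$.

b) In a graph with $m$ edges and at least four vertices, a random half of the vertices induces at least $m/6$ edges on average. In (H) we may therefore assume that $m/6\le\tau\le m$ and that $\gamma\le1$ is rational. Taking $c=\tau/m$ shows that Dense-Half$(2,\gamma/6)$ is NP-hard. As in a), one maximal inequality decides this problem.

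c) Suppose that $\mathcal C$ contains a nontrivial facet for every instance. A facet of a 0/1 polytope, written with relatively prime integer coefficients, has polynomial encoding length. By Theorem 2, every NO instance of Dense-Half$(2,\gamma/6)$ then has a short certificate: a spread inequality, together with a witness for its membership in $\mathcal C$. A YES instance has no such certificate, since the inequalities in $\mathcal C$ are valid. Hence NP = coNP. □

## 5. Equal weights and small covers

With unit weights, optimizing over $X$ is still strongly NP-hard. In the usual reduction from Clique, the vertices of a graph precede their incident edges, only edges have value, and $b=\kappa+\binom\kappa2$ for clique size $\kappa$. Nevertheless, the two weights in Theorem 3 cannot be replaced by one.

**Theorem 4.** *If all weights are equal, then a nontrivial facet of $\mathrm{conv}(X)$ can be found in polynomial time, for every precedence graph.*

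*Proof.* After scaling and rounding, all weights are $1$ and $b<n$ is an integer. Call a closed set *full* if it has $b$ items. Between two nested closed sets there are closed sets of all intermediate sizes, so every feasible set lies in a full set.

Let $N(j)$ consist of $j$ and its successors, and let $Q$ be the intersection of all full sets. The set $Q$ is closed. Since $V\setminus N(j)$ is the largest closed set without $j$,

$$j\in Q\iff n-|N(j)|<b. \tag{7}$$

Define a graph $\Gamma$ on $V\setminus Q$ by joining $i$ and $j$ if two full sets have symmetric difference $\{i,j\}$. This happens precisely when $i$ and $j$ are incomparable and some closed set of size $b-1$ lies between $P(\{i,j\})$ and $V\setminus(N(i)\cup N(j))$. For incomparable $i$ and $j$, these two sets are closed and nested. So $\Gamma$ can be computed by comparing their sizes with $b-1$.

Any two full sets $W\ne W'$ are linked by a sequence of single exchanges. To see this, choose $i\in W\setminus W'$ without successors in $W\setminus W'$, and $j\in W'\setminus W$ without predecessors in $W'\setminus W$. Then $(W\setminus\{i\})\cup\{j\}$ is full and closer to $W'$. Every item of $V\setminus Q$ is missing from some full set and, by Assumption 2, lies in another. Hence $\Gamma$ has no isolated vertices.

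Let $S$ be a component of $\Gamma$. Exchanges preserve $|W\cap S|$, so this number has the same value $r$ for all full sets $W$. Moreover $r<|S|$. Thus

$$\sum_{i\in S}x_i\le r \tag{8}$$

is valid. We claim that it defines a facet of the convex hull of $X'=\{x\in X\mid x_j=1\text{ for }j\in Q\}$, viewed in $\mathbb R^{V\setminus Q}$.

Let $\mu^Tx=\mu_0$ hold at all points of $X'$ that satisfy (8) at equality. Consider an edge $\{i,j\}$ of $\Gamma$ and corresponding full sets $W$ and $W'$. Both satisfy (8) at equality, so $\mu_i=\mu_j$. The set $W\cap W'$ also belongs to $X'$. If the edge lies outside $S$, this set satisfies (8) at equality, and $\mu_i=0$. If the edge lies in $S$, it satisfies (8) strictly. Hence $\mu$ is a multiple of the coefficient vector of (8), and the face is proper. This proves the claim.

Now lift the variables of $Q$ sequentially, successors before predecessors, as in [14, 15]. The step for $j$ adds a term $\alpha_j(1-x_j)$. Here $r-\alpha_j$ is the maximum of the current left-hand side over the feasible sets that omit $j$ and contain the set $Q'$ of items to be lifted after $j$. The set $Q'$ is itself such a set, so the step is well defined. By (7) the knapsack constraint is redundant in this maximization. It is therefore a maximum weight closure problem, solvable in polynomial time [17].

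Adding $j$ to any of these sets preserves feasibility, so the maximum is at most $r$. By induction, all $\alpha_j$ are integers between $0$ and $r$. Each step raises the dimension of the face by one, and the final inequality defines a facet of $\mathrm{conv}(X)$. It is nontrivial because the all-ones vector violates it. □

For arbitrary weights, a facet is also within reach when a small cover is known. Here Proposition 1 shows that the degree of the polynomial must grow with the size of the cover, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH). Under this hypothesis, Chalermsook et al. [4] prove that, for any computable function $s(r)\ge r$ and any computable $f$, no algorithm with running time $f(r)|G|^{O(1)}$ distinguishes bipartite graphs with an $(s(r),s(r))$-biclique from those without an $(r,r)$-biclique.

**Theorem 5.** *Given an instance $I$ and a MIC with $K$ items, a nontrivial facet can be found in time $n^K|I|^{O(1)}$. Under Gap-ETH, it cannot be found in time $f(K)|I|^{O(1)}$ for any computable $f$, even if the facet need not be derived from the given cover.*

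*Proof.* Let $C_0$ be the cover. Lift $\sum_{i\in C_0}x_i\le K-1$ as in [14, Theorem 1], with the predecessors first and the remaining items in topological order. The result is a facet. The predecessors contribute terms $\alpha_j(1-x_j)$ with nonnegative integer coefficients, computable in polynomial time [14, Theorem 4].

When a remaining item $j$ is lifted, deleting $j$ from a solution of its lifting problem gives a solution for which the current inequality is valid. Hence $\alpha_j$ is a nonnegative integer. For the same reason, such a solution contains a set $S$ of at most $K-1$ items outside $P(C_0)$ with positive current coefficient. Replacing the solution by $T(S\cup\{j\})$ does not decrease its value. Enumerating the sets $S$ therefore solves the lifting problem. The resulting facet cuts off the all-ones vector, so it is nontrivial.

For the lower bound, let $k=M=r$, $h=2r+1$, $t=4h^2r$ and $s(r)=(t+1)r$. A ladder of length $2r$ contains the $(r,r)$-biclique formed by $y_1,\dots,y_r$ and $z_{r+1},\dots,z_{2r}$. By Proposition 1, any nontrivial facet of $I(G,k,M,h)$ therefore distinguishes the two cases of [4]. Finally, any $r+1$ items of $C$ from distinct copies of $G$ have all of $L$ as their set of predecessors, and so form a MIC with $K=r+1$. □

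## 6. Concluding remarks

Under the assumption of Theorem 3a, every polynomial procedure that generates cuts for general PCKP must, on some instances, return only inequalities that are not maximal. This applies to lifted covers, configurations and cliques, and to any class yet to be found. A guarantee of facets requires a restriction on the instance, such as a tree structure [14], equal weights, or a small cover.

Two questions remain open. First, the larger weight in our reduction grows polynomially with the instance. We do not know whether a nontrivial facet can be found in polynomial time when all weights are bounded by a constant, or even when they lie in $\{1,2\}$. Secondly, the denominator in (5) is quadratic in the height, while the example of Subsection 3.3 shows only that linear dependence is necessary.
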